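# A Necessary and Sufficient Condition for Stable Lipschitz Continuity of inf-Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets proved that the inf-projection $p(u)=\inf_x f(u,x)$ of a proper, lower semicontinuous function is locally Lipschitz on its domain under uniform level boundedness and local epi-sub-Lipschitz continuity. We replace these hypotheses by a single, strictly weaker one, for finite-valued $p$, with $x$ in a Hilbert space and $u$ in a metric space. It allows near-minimizers to be displaced at random, and controls only the expected cost, the bias and a moment of order $\theta\in[1,2]$. This condition is necessary and sufficient for $p$ to remain uniformly Lipschitz when small functions of class $C^{1,\theta-1}$ (Lipschitz functions, if $\theta=1$) are added to $f$. When the parameter space is separable, it also gives the exact Lipschitz modulus of the inf-projection at every point, after a generic addition of this kind. The examples concern smooth objectives on shrinking grids and on averages of $N$ points, where the Aubin property can fail.

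**Keywords:** inf-projection, optimal value function, Lipschitz continuity, epigraphical mapping, Moreau envelope, randomization

## 1. Introduction

Consider a family of optimization problems indexed by a parameter $u$,

$$\min\ f_0(u,x)\quad\text{subject to}\quad x\in S(u).$$

Put $f=f_0$ where the constraint holds and $f=\infty$ elsewhere, and write $f_u=f(u,\cdot)$. The optimal values, the solutions and the epigraphs are

$$p(u)=\inf f_u,\qquad P(u)=\operatorname{argmin} f_u,\qquad S_f(u)=\operatorname{epi} f_u .$$

Wets [13, Theorem 3.4] works under the following hypothesis.

**(H)** The function $f:\mathbb R^m\times\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and level-bounded in $x$ locally uniformly in $u$.

He shows that $p$ is locally Lipschitz on $\operatorname{dom}p$ if, in addition, $S_f$ is locally sub-Lipschitz continuous.

Several refinements are known. It suffices to have the Aubin property at the solutions, which can be checked with horizon subgradients or constraint qualifications [11, Chapter 10], [8, 9]. Level boundedness can be relaxed to restricted inf-compactness [6]. The underlying estimate of infima by epigraphical distances holds in metric spaces [12, Proposition 2.2]. For optimal control costs, second-order conditions can replace regularity of the constraints [1]. All of these are sufficient conditions.

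The Aubin property is far from necessary. Take $p(u)=\min\{(x-1)^2\mid x\in u\mathbb Z\}$ for $u\in(0,1]$, with $S(0)=\mathbb R$. Feasible points near the solution move with speed about $1/u$. Yet $p$ is Lipschitz on $[0,1]$, and it remains so when any bounded function with bounded, Lipschitz gradient is added to the objective. The reason is that a point can be rounded up or down at random, and the first-order effects cancel.

This suggests the following condition. For some $\rho>0$ and $\kappa\ge0$, all $u,u'$ near $\bar u$, and every $x$ with $f(u,x)\le p(u)+\rho$, there is a random point $Y$ such that

$$Ef(u',Y)-f(u,x)+\rho\,|EY-x|+\rho\,E|Y-x|^\theta\ \le\ \kappa\, d(u,u'). \tag{1.1}$$

When $\theta=2$, this permits unbiased displacements of size $d(u,u')^{1/2}$. Theorem 3.2 assumes only that $p$ is finite and shows the following.

- Condition (1.1) implies that $p$ is Lipschitz near $\bar u$. Neither level boundedness nor lower semicontinuity is needed.
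- It is equivalent to the persistence of a Lipschitz bound under small $C^{1,\theta-1}$ perturbations of the objective, and the optimal constants agree. So every criterion that guarantees such persistence implies (1.1).
- If the parameter space is separable, then for a generic perturbation $g$, condition (1.1) for $f+g$ is equivalent to the Lipschitz continuity of the inf-projection of $f+g$ near $\bar u$.

The word "generic" cannot be dropped (Example 3.7), and the last two statements are false with the Aubin property in place of (1.1) (Example 4.2).

Several ingredients are borrowed. Comparing functions through their envelopes is due to Attouch and Wets [2]. Bounding a smooth function by means of bias and variance is the idea of Maurey's empirical method [10], of Cassels's measure of nonconvexity [5], of the gap estimate in [4], and of local consistency for Markov chain approximations [7]. Distances defined by smooth test functions go back, for probability laws, to Zolotarev [14]. To our knowledge, condition (1.1) and the characterizations above are new.

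Section 2 compares two functions. Section 3 derives the Lipschitz results and relates them to [13]. Section 4 treats two classes of problems.

## 2. The variational setting

Let $X$ be a real Hilbert space with closed unit ball $\mathbb B$, and fix $\theta\in[1,2]$. A *random point* is an $X$-valued random variable with finitely many values. Let $\mathcal F$ be the class of functions $\varphi:X\to(-\infty,\infty]$ whose infimum is finite, and put

$$\rho\text{-}\operatorname{argmin}\varphi=\{x\mid\varphi(x)\le\inf\varphi+\rho\}.$$

Perturbations are drawn from a Banach space $\mathcal G_\theta$.

- For $\theta>1$, it consists of the bounded differentiable functions with bounded, $(\theta-1)$-Hölder gradient. The norm $\|g\|$ is the largest of $\sup|g|$, $\sup|\nabla g|$ and the Hölder constant of $\nabla g$.
- For $\theta=1$, it consists of the bounded Lipschitz functions. The norm is the larger of $\sup|g|$ and the Lipschitz constant.

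For $g\in\mathcal G_\theta$ and $x\in X$, there is a vector $v$ with $|v|\le\|g\|$ such that

$$g(y)\le g(x)+\langle v,y-x\rangle+\|g\|\,|y-x|^\theta\qquad\forall y\in X. \tag{2.1}$$

One takes $v=\nabla g(x)$ if $\theta>1$ and $v=0$ if $\theta=1$.

**Definition 2.1** (mean envelope and two discrepancies). For $\varphi,\psi\in\mathcal F$ and $\rho>0$, let

$$T_\rho\psi(x)=\inf_Y\big\{E\psi(Y)+\rho|EY-x|+\rho E|Y-x|^\theta\big\},$$

where $Y$ ranges over the random points. Set

$$\mathbf m_\rho(\varphi,\psi)=\max\Big\{\sup_{\rho\text{-}\operatorname{argmin}\varphi}(T_\rho\psi-\varphi),\ \sup_{\rho\text{-}\operatorname{argmin}\psi}(T_\rho\varphi-\psi)\Big\},$$

$$\mathbf D_\rho(\varphi,\psi)=\sup_{\|g\|\le\rho}\big|\inf(\varphi+g)-\inf(\psi+g)\big|.$$

The quantity $\mathbf m_\rho$ is a randomized counterpart of the Kenmochi conditions, which describe the epigraphical distance of [3]; see [12, Proposition 4.1].

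**Lemma 2.2** (dual formula). *For $\psi\in\mathcal F$, $x\in X$ and $\rho>0$,*

$$T_\rho\psi(x)=\max_{|v|\le\rho}\ \inf_{y\in X}\big\{\psi(y)+\langle v,y-x\rangle+\rho|y-x|^\theta\big\}.$$

**Proof:** For every $Y$, the inner infimum is at most the expectation of the expression in braces at $y=Y$. Since $\langle v,EY-x\rangle\le\rho|EY-x|$, this gives the inequality $\ge$.

For the converse, define

$$h(w)=\inf\big\{E\psi(Y)+\rho E|Y-x|^\theta\ \big|\ EY-x=w\big\}.$$

A mixture of two random points is again a random point, so $h$ is convex. It is bounded below and not identically $\infty$. Therefore

$$H(w')=\inf_w\{h(w)+\rho|w'-w|\}$$

is finite, convex and $\rho$-Lipschitz, with $H\le h$ and $H(0)=T_\rho\psi(x)$. Let $-v$ be a subgradient of $H$ at $0$. Then $|v|\le\rho$, and the choice $Y\equiv y$ gives

$$\psi(y)+\rho|y-x|^\theta\ge h(y-x)\ge H(y-x)\ge T_\rho\psi(x)-\langle v,y-x\rangle\qquad\forall y.\qquad\square$$

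Write $e_\rho\psi(z)=\inf_y\{\psi(y)+\rho|y-z|^2\}$ for the Moreau envelope. When $\theta=2$, completing the square with $z=x-v/(2\rho)$ yields

$$T_\rho\psi(x)=\max_{|z-x|\le1/2}\{e_\rho\psi(z)-\rho|x-z|^2\}.$$

Since $e_\rho\varphi(z)\le\varphi(x)+\rho|x-z|^2$, it follows that

$$T_\rho\psi(x)-\varphi(x)\le\sup_{|z-x|\le1/2}\big\{e_\rho\psi(z)-e_\rho\varphi(z)\big\}. \tag{2.2}$$

**Theorem 2.3** (comparison of infima). *There is a constant $C$, depending only on $\theta$, such that for all $\varphi,\psi\in\mathcal F$ and $\rho>0$:*

(a) $\mathbf D_{\rho/3}(\varphi,\psi)\le\mathbf m_\rho(\varphi,\psi)$;

(b) $\mathbf m_\rho(\varphi,\psi)\le\mathbf D_{C\rho}(\varphi,\psi)$, *provided that* $\mathbf D_{C\rho}(\varphi,\psi)<\rho$.

**Proof:** (a) Let $\|g\|\le\rho/3$ and $0<\varepsilon<\rho/3$. Choose $x$ with $\varphi(x)+g(x)\le\inf(\varphi+g)+\varepsilon$. Then $\varphi(x)\le\inf\varphi+2\rho/3+\varepsilon$, so $x\in\rho\text{-}\operatorname{argmin}\varphi$. By (2.1), every random point $Y$ satisfies

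$$\inf(\psi+g)\le E[\psi(Y)+g(Y)]\le g(x)+E\psi(Y)+\rho|EY-x|+\rho E|Y-x|^\theta .$$

Taking the infimum over $Y$,

$$\inf(\psi+g)\le g(x)+T_\rho\psi(x)\le\inf(\varphi+g)+\varepsilon+\mathbf m_\rho(\varphi,\psi).$$

Let $\varepsilon\downarrow0$, and then exchange $\varphi$ and $\psi$.

(b) We first construct test functions. Fix a nondecreasing $C^\infty$ function $\chi$ on $\mathbb R$ that equals the identity on $(-\infty,3]$ and is constant on $[4,\infty)$. For $|w|\le1$, put

$$q_w(s)=\langle w,s\rangle+|s|^\theta,\qquad\gamma_w=\chi\circ q_w .$$

Since $q_w\ge-1$, the functions $\gamma_w$ are uniformly bounded. If $\theta=1$, they are uniformly Lipschitz, because $q_w$ is $2$-Lipschitz.

If $\theta>1$, they are constant outside a ball $r\mathbb B$, with $r$ depending only on $\theta$. On $(r+1)\mathbb B$, the gradient $\nabla q_w(s)=w+\theta|s|^{\theta-2}s$ is bounded and $(\theta-1)$-Hölder, with constants depending only on $\theta$. Hence the same is true of $\nabla\gamma_w=\chi'(q_w)\nabla q_w$ on all of $X$. In both cases, $\|\gamma_w\|\le C$ for some $C=C(\theta)$.

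Suppose that $D:=\mathbf D_{C\rho}(\varphi,\psi)<\rho$. Take $x\in\rho\text{-}\operatorname{argmin}\varphi$ and $|v|\le\rho$, and set $w=v/\rho$ and $g(y)=\rho\gamma_w(y-x)$. Then $\|g\|\le C\rho$ and $g(x)=0$. Testing with $g$, and then with the zero function, gives

$$\inf(\psi+g)\le\varphi(x)+D,\qquad\inf\psi\ge\inf\varphi-D\ge\varphi(x)-\rho-D .$$

Wherever $q_w(y-x)\ge3$, we have $g(y)\ge3\rho$, and so

$$\psi(y)+g(y)\ge\varphi(x)+2\rho-D>\varphi(x)+D .$$

A minimizing sequence for $\psi+g$ therefore lies eventually in the set where $q_w(y-x)<3$. On this set, $g(y)=\langle v,y-x\rangle+\rho|y-x|^\theta$. Consequently,

$$\inf_y\big\{\psi(y)+\langle v,y-x\rangle+\rho|y-x|^\theta\big\}\le\varphi(x)+D .$$

As $v$ was arbitrary, Lemma 2.2 gives $T_\rho\psi(x)-\varphi(x)\le D$. The same argument applies with $\varphi$ and $\psi$ exchanged. $\square$

## 3. Lipschitz continuity

From now on, $(U,d)$ is a metric space, and $f:U\times X\to(-\infty,\infty]$ is such that $p$ is finite on $U$. For $g\in\mathcal G_\theta$, let $p_g(u)=\inf(f_u+g)$. The *Lipschitz modulus* $\operatorname{lip}p(\bar u)\in[0,\infty]$ is the infimum of the Lipschitz constants of $p$ on neighborhoods of $\bar u$.

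**Definition 3.1** (epi-Lipschitz continuity in the mean). The mapping $u\mapsto f_u$ is *epi-Lipschitz in the mean of order $\theta$* at $\bar u$ if there are $\rho>0$, $\kappa\ge0$ and a neighborhood $V$ of $\bar u$ such that

$$\mathbf m_\rho(f_u,f_{u'})\le\kappa\,d(u,u')\qquad\forall u,u'\in V. \tag{3.1}$$

The infimum of all such $\kappa$ is denoted by $\operatorname{mlip}_\theta f(\bar u)$; it is $\infty$ if there are none. The property holds *at every level* if for each $\rho>0$ one can find $\kappa$ and $V$ satisfying (3.1).

Up to an arbitrarily small increase of $\kappa$, (3.1) is condition (1.1).

**Theorem 3.2** (local Lipschitz continuity of inf-projections). *Let $X$ be a Hilbert space, $U$ a metric space and $\theta\in[1,2]$, and suppose that $p$ is finite on $U$.*

(a) *For every $\bar u\in U$, one has $\operatorname{lip}p(\bar u)\le\operatorname{mlip}_\theta f(\bar u)$.*

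(b) *The number $\operatorname{mlip}_\theta f(\bar u)$ is the infimum of those $\kappa$ for which there are $\eta>0$ and a neighborhood $V$ of $\bar u$ such that*

$$|p_g(u)-p_g(u')|\le\kappa\,d(u,u')\qquad\forall u,u'\in V,\quad\forall g\in\mathcal G_\theta\ \text{with}\ \|g\|\le\eta. \tag{3.2}$$

*The mapping $u\mapsto f_u$ is epi-Lipschitz in the mean of order $\theta$ at $\bar u$ at every level if and only if, for each $\eta>0$, (3.2) holds for some $\kappa$ and $V$.*

(c) *If $U$ is separable, there is a dense $G_\delta$ subset of $\mathcal G_\theta$ whose elements $g$ satisfy*

$$\operatorname{lip}p_g(\bar u)=\operatorname{mlip}_\theta(f+g)(\bar u)\qquad\forall\bar u\in U .$$

*For such $g$, the function $p_g$ is Lipschitz near a point if and only if $u\mapsto f_u+g$ is epi-Lipschitz in the mean of order $\theta$ at that point.*

**Proof:** By Theorem 2.3(a), (3.1) implies (3.2) with $\eta=\rho/3$ and the same $\kappa$ and $V$. Taking $g=0$ proves (a).

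Conversely, assume (3.2). Put $\rho=\eta/C$, and shrink $V$ so that $\kappa\,d(u,u')<\rho$ for all $u,u'\in V$. Then

$$\mathbf D_{C\rho}(f_u,f_{u'})\le\kappa\,d(u,u')<\rho,$$

and Theorem 2.3(b) gives (3.1) with the same $\kappa$. This proves both statements in (b).

For (c), let $\{V_j\}$ be a countable base of open subsets of $U$. For each $j$ and each rational $k>0$, put

$$A_{j,k}=\{g\in\mathcal G_\theta\mid p_g\text{ is $k$-Lipschitz on }V_j\}.$$

These sets are closed, because $|p_g-p_{g'}|\le\|g-g'\|$. Their boundaries are therefore closed and nowhere dense. By Baire's theorem, the functions that lie on none of these boundaries form a dense $G_\delta$ set.

Take $g$ in this set, a point $\bar u$ with $\operatorname{lip}p_g(\bar u)<\infty$, and a rational $k>\operatorname{lip}p_g(\bar u)$. Then $g\in A_{j,k}$ for some $V_j$ containing $\bar u$. Since $g$ is not a boundary point of $A_{j,k}$, it is an interior point. Thus (3.2) holds for $f+g$ with $\kappa=k$ and $V=V_j$, and (b) gives $\operatorname{mlip}_\theta(f+g)(\bar u)\le k$. It follows that

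$$\operatorname{mlip}_\theta(f+g)(\bar u)\le\operatorname{lip}p_g(\bar u),$$

which is also trivially true when the right side is infinite. The reverse inequality is (a), applied to $f+g$. $\square$

For $\theta'<\theta$, the space $\mathcal G_\theta$ embeds continuously in $\mathcal G_{\theta'}$. Part (b) then shows that

$$\operatorname{mlip}_\theta f\le\operatorname{mlip}_{\theta'}f ,$$

so order 2 is the weakest of these conditions.

We next recover the theorem of Wets and its refinement at the solutions. Under (H), we take $U=\operatorname{dom}p$, and neighborhoods are relative to $U$. In that case $p$ is lsc, and it is finite on $U$, where $P$ has nonempty compact values [11, Theorem 1.17]. With $\mathbb B^+=\mathbb B\times[-1,1]$, consider the inclusion

$$S_f(u)\cap O\subset S_f(u')+\kappa|u-u'|\,\mathbb B^+\qquad\forall u,u'\in V. \tag{3.3}$$

The *Aubin property* at $\bar u$ for $(\bar x,\bar\alpha)\in S_f(\bar u)$ means that (3.3) holds for some $\kappa$, some neighborhood $V$ of $\bar u$ and some neighborhood $O$ of $(\bar x,\bar\alpha)$. Local epi-sub-Lipschitz continuity provides a neighborhood $V$ on which (3.3) holds for every bounded $O$, with $\kappa$ depending on $O$.

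**Proposition 3.3** (the earlier hypotheses). *Assume* (H)*, and let $\bar u\in U$ and $\theta\in[1,2]$.*

(a) *If $S_f$ has the Aubin property at $\bar u$ for $(\bar x,p(\bar u))$, for every $\bar x\in P(\bar u)$, then $u\mapsto f_u$ is epi-Lipschitz in the mean of order $\theta$ at $\bar u$.*

(b) *If $u\mapsto f_u$ is locally epi-sub-Lipschitz continuous, then this conclusion holds at every level.*

**Proof:** Suppose that (3.3) holds, that $(x,f(u,x))\in O$, and that $\delta=\kappa|u-u'|\le1$. There is a point $y$ with $|y-x|\le\delta$ and $f(u',y)\le f(u,x)+\delta$. The choice $Y\equiv y$ gives

$$T_\rho f_{u'}(x)-f(u,x)\le(1+2\rho)\,\delta. \tag{3.4}$$

It therefore suffices to find $O$ and $V$ satisfying (3.3) such that $O$ contains $(x,f(u,x))$ whenever $u\in V$ and $x\in\rho\text{-}\operatorname{argmin}f_u$. This is needed for some $\rho$ in (a), and for each $\rho$ in (b).

In both cases, applying (3.3) at a solution for $\bar u$ gives $p(u)\le p(\bar u)+\kappa|u-\bar u|$ near $\bar u$. Since $p$ is lsc, it is continuous at $\bar u$ relative to $U$. By level boundedness, for each $\rho$ the points $(x,f(u,x))$ in question form a bounded set when $V$ is small. This proves (b).

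For (a), cover the compact set $P(\bar u)\times\{p(\bar u)\}$ by finitely many open sets on which (3.3) holds, and let $O$ be their union. Then (3.3) holds for $O$, with a common $\kappa$ and $V$. If no choice of $\rho$ and no smaller $V$ worked, there would be $u_\nu\to\bar u$ in $U$ and points $x_\nu$ with

$$f(u_\nu,x_\nu)\le p(u_\nu)+1/\nu,\qquad(x_\nu,f(u_\nu,x_\nu))\notin O .$$

Then $f(u_\nu,x_\nu)\to p(\bar u)$, and the sequence $x_\nu$ is bounded. Its cluster points lie in $P(\bar u)$ because $f$ is lsc. This contradicts the openness of $O$. $\square$

So Theorem 3.2(a) contains [13, Theorem 3.4]. The global version [13, Corollary 3.5] follows from Theorem 2.3(a) and (3.4), since (3.4) needs no restriction on $\delta$ when $\theta=1$.

Under (H), the condition of order 2 can be tested with paraboloids alone. In particular, restricting the perturbations to $C^\infty$ functions does not lead to a weaker condition.

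**Theorem 3.4** (paraboloids suffice). *Under* (H)*, the following are equivalent.*

(a) *At each $\bar u\in U$, the mapping $u\mapsto f_u$ is epi-Lipschitz in the mean of order 2 at every level.*

(b) *For every $k$, and every $g:\mathbb R^k\times\mathbb R^m\times\mathbb R^n\to\mathbb R$ that is bounded below and has a locally Lipschitz gradient, the function*

$$(w,u)\mapsto\inf_x\{f(u,x)+g(w,u,x)\}$$

*is locally Lipschitz on $\mathbb R^k\times U$.*

(c) *For every $\rho>0$, the function $(z,u)\mapsto e_\rho f_u(z)$ is locally Lipschitz on $\mathbb R^n\times U$.*

**Proof:** (a)⇒(b). We may assume $g\ge0$. Fix $(\bar w,\bar u)$. By Theorem 3.2(a), $p$ is bounded near $\bar u$, and hence so are the sets $P(u)$. The infimum in (b) is therefore less than some number $\alpha$ on a bounded neighborhood $V'\times V$ of $(\bar w,\bar u)$. After shrinking $V$, all the sets $\{f_u\le\alpha\}$ with $u\in V$ lie in one ball.

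Multiply $g$ by a smooth, compactly supported function of $x$ that takes values in $[0,1]$ and equals 1 on this ball. The infimum does not change on $V'\times V$, since $f_u>\alpha$ outside the ball. For $(w,u)\in V'\times V$, the modified functions $g(w,u,\cdot)$ form a bounded subset of $\mathcal G_2$. They also depend on $(w,u)$ in a Lipschitz way for the supremum norm. Theorem 3.2(b) and the triangle inequality now give (b).

(b)⇒(c). Take $g(z,u,x)=\rho|x-z|^2$.

(c)⇒(a). Fix $\bar u$ and $\rho$. Since $p(u)\le e_\rho f_u(0)$, the function $p$ is bounded above near $\bar u$. The sets $\rho\text{-}\operatorname{argmin}f_u$ thus lie in a ball $r\mathbb B$ for $u$ near $\bar u$. By (c) and the compactness of $(r+1)\mathbb B$, there are $\kappa$ and $V$ such that

$$|e_\rho f_u(z)-e_\rho f_{u'}(z)|\le\kappa|u-u'|\qquad\forall u,u'\in V,\quad|z|\le r+1 .$$

Now (2.2) gives (3.1). $\square$

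To see what this says about constraints, let $S:\mathbb R^m\rightrightarrows\mathbb R^n$ have nonempty closed graph. Write $\delta_A$ for the function equal to $0$ on $A$ and $\infty$ elsewhere, and take $f(u,x)=|x|^2+\delta_{S(u)}(x)$. Then

$$e_\rho f_u(z)=(1+\rho)\operatorname{dist}^2\Big(\frac{\rho z}{1+\rho},S(u)\Big)+\frac{\rho|z|^2}{1+\rho}.$$

Condition (c) says that the *squared* distance to $S(u)$ is locally Lipschitz on $\mathbb R^n\times\operatorname{dom}S$. Sub-Lipschitz continuity of $S$ requires this of the distance itself.

The next two examples show that each step, from the hypothesis of Wets to order 1 and from there up to order 2, is a strict weakening.

**Example 3.5** (order 1 without the Aubin property). Let $X=\mathbb R$ and $U=[0,\infty)$. Take $f(u,x)=x^2/u$ for $u>0$ and $f(0,\cdot)=\delta_{\{0\}}$, with $f=\infty$ for $u<0$. Then (H) holds and, with $\theta=1$, one has $\mathbf m_\rho(f_u,f_{u'})\le\rho^2|u-u'|$. The Aubin property fails at $0$ for $(0,0)$.

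**Detail.** If $u'\ge u$, take $Y\equiv x$. If $u'<u$, put $s=x/u$ and take $Y\equiv su'$. The left side of (1.1) is then

$$(u-u')(2\rho|s|-s^2)\le\rho^2(u-u').$$

On the other hand, for any $\alpha>0$, the point $(\sqrt{\alpha u},\alpha)\in S_f(u)$ is at distance $\sqrt{\alpha u}$ from $S_f(0)$. $\square$

**Example 3.6** (the orders are distinct). Let $X=U=\mathbb R$ and $\theta\in(1,2]$. Take $f_u=\delta_{S(u)}$ with $S(u)=\{x\mid|x|\ge|u|^{1/\theta}\}$. At $\bar u=0$, this mapping is epi-Lipschitz in the mean of order $\theta$ at every level, but it is not so for any smaller order.

**Detail.** Put $r=|u|^{1/\theta}$ and $r'=|u'|^{1/\theta}$. Only points $x$ with $r\le t:=|x|<r'$ have to be moved. Let $Y$ take the values $\pm r'$ and have mean $x$. By the concavity of $s\mapsto s^{\theta-1}$,

$$E|Y-x|^\theta=\frac{r'^2-t^2}{2r'}\big[(r'-t)^{\theta-1}+(r'+t)^{\theta-1}\big]\le2(r'-r)\,r'^{\,\theta-1}\le2|u'-u| .$$

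For $\theta'<\theta$, take $u=0$ and $x=0$. Every $Y$ with values in $S(u')$ has $E|Y|^{\theta'}\ge|u'|^{\theta'/\theta}$, which is not $O(|u'|)$. $\square$

**Example 3.7** (the exceptional set). Let $X=U=\mathbb R$, and let $f_u$ be the indicator function of $[-|u|^{1/2},|u|^{1/2}]$. Then $p\equiv0$, while $\mathbf m_\rho(f_u,f_0)\ge\rho|u|^{1/2}$ for all $\rho$ and $\theta$. Thus the equality in Theorem 3.2(c) fails for $g=0$.

## 4. Examples

Throughout this section, $f_0:X\to\mathbb R$ denotes an objective with an $M$-Lipschitz gradient, and $\theta=2$ unless another order is mentioned.

We begin with problems that oscillate on the scale $u$. Call a set *$R$-dense* if every point of $X$ is at distance at most $R$ from it. For $W\in\mathcal F$, let

$$f(u,x)=\begin{cases}f_0(x)+W(x/u)&\text{if }0<u\le1,\\ f_0(x)+\inf W&\text{if }u=0.\end{cases}$$

**Proposition 4.1** (grids and oscillations). *Suppose that $f_0$ has bounded level sets and that, for some $R$, every nonempty set $\{W\le\alpha\}$ with $\alpha\in\mathbb R$ is $R$-dense. Then for each $\rho>0$ there is $\kappa$ such that (3.1) holds on $V=[0,1]$. In particular, $p$ is Lipschitz on $[0,1]$.*

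The hypothesis on $W$ is met by every $\mathbb Z^n$-periodic function on $\mathbb R^n$ with finite infimum, continuous or not. It is also met by the indicator function of any $R$-dense set, periodic or not.

**Proof:** The function $f_0$ is bounded on bounded sets and has bounded level sets, so it is bounded below. For a fixed $s\in\operatorname{dom}W$, we have $p(u)\le f_0(us)+W(s)$. Hence $p$ is bounded on $[0,1]$, and for a given $\rho$ all the sets $\rho\text{-}\operatorname{argmin}f_u$ lie in a ball $r\mathbb B$.

Let $x\in\rho\text{-}\operatorname{argmin}f_u$. If $u'=0$, the choice $Y\equiv x$ gives $T_\rho f_{u'}(x)\le f(u,x)$. So assume $u'>0$. For $\varepsilon>0$, put

$$\Lambda=\{W\le f(u,x)-f_0(x)+\varepsilon\}.$$

This set is nonempty, hence $R$-dense, and it contains $x/u$ when $u>0$.

Given $|v|\le\rho$, let $L=\rho+M/2$ and $z=x-(v+\nabla f_0(x))/(2L)$. For $y\in u'\Lambda$,

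$$f(u',y)-f(u,x)+\langle v,y-x\rangle+\rho|y-x|^2\le\varepsilon+L\big(|y-z|^2-|x-z|^2\big).$$

The infimum of the right side over $y\in u'\Lambda$ is $\varepsilon+L(b^2-a^2)$, where

$$a=|x-z|,\qquad b=\operatorname{dist}(z,u'\Lambda)\le Ru' .$$

If $u\le u'/2$, then $b^2\le R^2u'^2\le2R^2|u'-u|$.

If $u>u'/2$, then $(u'/u)x\in u'\Lambda$, so $b\le a+r|u'-u|/u$. Therefore

$$b^2-a^2\le2b\max\{b-a,0\}\le2Ru'\,\frac{r|u'-u|}{u}\le4Rr|u'-u| .$$

Let $\varepsilon\downarrow0$. Lemma 2.2 gives (3.1) with $\kappa=L\max\{2R^2,4Rr\}$, and Theorem 2.3(a) gives the last assertion. $\square$

**Example 4.2** (persistent failure of the Aubin property). Let $X=\mathbb R$, $W=\delta_{\mathbb Z}$ and $f_0(x)=(x-1)^2$, with $f=\infty$ for $u\notin[0,1]$. For every $g\in\mathcal G_2$ with $\|g\|<1/2$, the function $f+g$ satisfies (H), and $p_g$ is Lipschitz on $[0,1]$. However, $u\mapsto f_u+g$ is not epi-Lipschitz in the mean of any order $\theta<2$ at $0$. By Proposition 3.3, the Aubin condition at the solutions and the hypothesis of Wets both fail for this entire open set of perturbations.

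**Detail.** The Lipschitz continuity follows from Proposition 4.1, applied to $f_0+g$. Let $\bar x$ minimize $f_0+g$ over $\mathbb R$. Then $(\bar x-1)^2\le2\|g\|<1$, so $\bar x>0$. For large integers $k$, put

$$u=\frac{\bar x}{k},\qquad u'=\frac{\bar x}{k+\frac12}.$$

The point $\bar x$ minimizes $f_u+g$. Every $y\in u'\mathbb Z$ has an objective value at least as large, and satisfies $|y-\bar x|\ge u'/2$. So for order $\theta$,

$$\mathbf m_\rho(f_u+g,f_{u'}+g)\ge\rho\,(u'/2)^\theta,\qquad\text{whereas}\qquad|u-u'|=\frac{u'}{2k}.$$

The ratio of these two quantities grows like $k^{2-\theta}$. $\square$

The second class of problems involves averages of $N$ decisions. Let $h\in\mathcal F$ with $\operatorname{dom}h\subset R\mathbb B$, and let $U=\{0\}\cup\{1/N\mid N\ge1\}$. Let $\mathcal P_0$ be the set of finitely supported probability measures on $\operatorname{dom}h$. Let $\mathcal P_{1/N}$ consist of those that give weight $1/N$ to each of $N$ points, not necessarily distinct. Define

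$$f(u,x)=f_0(x)+\inf\Big\{\int h\,d\mu\ \Big|\ \mu\in\mathcal P_u,\ \int y\,d\mu(y)=x\Big\}.$$

Then $p$ is finite, with

$$p(1/N)=\inf_{x_1,\dots,x_N}\Big\{f_0\Big(\frac1N\sum_{i=1}^N x_i\Big)+\frac1N\sum_{i=1}^N h(x_i)\Big\},$$

and $p(0)$ is the value of the problem in which $h$ is replaced by its convex hull.

The estimate $p(1/N)-p(0)=O(1/N)$ comes from Maurey's sampling argument; see [10] and [4, Proposition 2.6]. Taken alone, it bounds the difference of two consecutive values by $O(1/N)$. Lipschitz continuity improves this to $O(1/N^2)$.

**Proposition 4.3** (averages of $N$ points). *In this setting, for all $u,u'\in U$ and $\rho>0$,*

$$\mathbf m_\rho(f_u,f_{u'})\le(2\rho+M)R^2|u-u'|,\qquad|p(u)-p(u')|\le MR^2|u-u'| .$$

**Proof:** Let $x\in\operatorname{dom}f_u$ and $\varepsilon>0$. Choose $\mu\in\mathcal P_u$ with mean $x$ such that $f_0(x)+\int h\,d\mu\le f(u,x)+\varepsilon$. Its variance $\sigma^2$ is at most $R^2$. For $u'\ne u$, we construct a random measure $\mu'\in\mathcal P_{u'}$ with $E\mu'=\mu$, and let $Y$ be the mean of $\mu'$.

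- If $u'=0$, take $\mu'=\mu$. Then $Y\equiv x$.
- If $u=0$ and $u'=1/N'$, draw $N'$ independent points from $\mu$. Then $E|Y-x|^2=\sigma^2/N'$.
- If $u=1/N$ and $u'=1/N'$ with $N'>N$, keep the $N$ points of $\mu$ and add $N'-N$ independent draws from $\mu$. Then $E|Y-x|^2=\sigma^2(N'-N)/N'^2$.
- If $u=1/N$ and $u'=1/N'$ with $N'<N$, draw $N'$ of the $N$ points without replacement. Then $E|Y-x|^2=\sigma^2(N-N')/\big(N'(N-1)\big)$.

In every case, $EY=x$ and $E|Y-x|^2\le2R^2|u-u'|$. Moreover,

$$Ef(u',Y)\le Ef_0(Y)+\int h\,d\mu\le f(u,x)+\varepsilon+\frac M2\,E|Y-x|^2 .$$

Letting $\varepsilon\downarrow0$ proves the first estimate. The second follows from Theorem 2.3(a) by letting $\rho\downarrow0$. $\square$

The order $1/N^2$ cannot be improved. For $X=\mathbb R$, $h=\delta_{\{-1,1\}}$ and $f_0(x)=x^2$, the value $p(1/N)$ is $0$ when $N$ is even and $1/N^2$ when $N$ is odd. For even $N$, the solution $x=0$ is at distance $1/(N+1)$ from the next feasible set, while the parameter changes by only $1/(N(N+1))$. Here again, the Aubin property and all the conditions of order $\theta<2$ fail at $u=0$, and the condition of order 2 holds.
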